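\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The Approximation Threshold of\\ MDL Summarization with Holes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Given a $k$-dimensional binary matrix with an $l$-level hierarchy on each
dimension, the \emph{Minimum Description Length with Holes} problem (MDLH)
asks for a shortest description of the 1-entries by hierarchical regions and
exceptions. Tan ruled out exact polynomial time algorithms unless
$\mathsf{RP=NP}$. We study how well the problem can be approximated. Let $W$ be
the largest number of vectors in $\{0,\dots,l-1\}^k$ with a common sum. For
every fixed $k\ge3$, assuming $\mathsf{RP\ne NP}$, we show that the optimal
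polynomial time approximation ratio is $(1-o(1))W=\Theta(l^{k-1})$ as the
constant $l$ grows, and that it is $(\frac12-o(1))W$ when holes are forbidden.
Two dimensions behave differently. There we give a $4.08$-approximation for
hierarchies of any depth, and we show that with logarithmically many levels
there is no polynomial time approximation scheme unless $\mathsf{P=NP}$.
\end{abstract}

\section{Introduction}

Let $M$ be a $k$-dimensional binary matrix whose $i$th index set is the leaf set
of a rooted tree $T_i$, called a \emph{hierarchy}. A \emph{region} is a tuple
$(x_1,\dots,x_k)$ of nodes $x_i\in T_i$. It \emph{covers} the cell
$(c_1,\dots,c_k)$ if each $x_i$ is an ancestor of $c_i$, where a node counts as
its own ancestor. Regions are the natural vocabulary for reporting the answer to
a query on a data cube, as in ``all clothing, in all eastern stores, in the
spring''. Summaries of this kind were studied by Lakshmanan et al.~\cite{Lak}.
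Bu, Lakshmanan and Ng \cite{Bu} shortened them by allowing exceptions.

\begin{definition}{\bf Minimum Description Length with Holes (MDLH)}

\noindent{\bf Instance:} A binary matrix $M$ with hierarchies $T_1,\dots,T_k$
of $l$ levels, meaning that every root-to-leaf path has at most $l$ nodes.

\noindent{\bf Question:} Find a set $S$ of regions covering all 1-cells that
minimizes the \emph{length} $|S|+|H|$, where $H$ is the set of covered 0-cells,
called \emph{holes}.
\end{definition}

The matrix is given explicitly, and $k$ is a constant throughout. We write $\OPT$
for the optimal length. The \emph{hole-free} problem has the additional
requirement $H=\emptyset$. Leaves may have different depths; subdividing edges
equalizes the depths without changing the problem.

Bu et al.\ solved the case $k=1$ and proposed heuristics for more dimensions.
Tan \cite{Tan} pointed out an error in the hardness proof on which they relied.
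As an application of his work on maximum weighted edge biclique, he showed that
the case $k=l=2$ has no exact polynomial time algorithm unless $\mathsf{RP=NP}$.
His reduction complements the objective, so it does not say how good a heuristic
for MDLH can be. We know of no published approximation guarantee or
inapproximability factor for $k\ge2$.\footnote{Tan also cites a manuscript of
Guha and Tan on MDL summarization, which we have not seen.} Approximation
algorithms are known for other objectives on products of trees, namely signed
sums of rectangles \cite{Kar} and selections of disjoint regions \cite{Ruhl}.

The answer is governed by $W=W(k,l)$, the largest number of vectors in
$\{0,\dots,l-1\}^k$ with a common sum. We have $l^{k-1}/k\le W\le l^{k-1}$. For
example, $W(3,l)=\lceil 3l^2/4\rceil$ and $W(k,2)=\binom{k}{\lfloor k/2\rfloor}$.
We prove the following.

\begin{enumerate}
\item MDLH has a polynomial time $W$-approximation. If $W\ge2$, the hole-free
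problem has a $W/2$-approximation (Theorem~\ref{thm:chain}).
\item Fix $k\ge3$ and $l\ge2$, and suppose that
$W'=\max\{W-4l^{k-2},\,W/16\}$ is at least 4. Unless $\mathsf{RP=NP}$, MDLH has no
$(W'-1-\epsilon)$-approximation for any $\epsilon>0$, and the hole-free problem
has no $(W'/2-1)$-approximation (Theorem~\ref{thm:hard}). For fixed $k\ge3$ and
growing $l$, both algorithms thus have the optimal leading constant.
\item For $k=2$ there is a $4.08$-approximation for every depth, although
$W(2,l)=l$ (Theorem~\ref{thm:plane}). With logarithmically many levels there is
no approximation scheme unless $\mathsf{P=NP}$ (Theorem~\ref{thm:apx}).
\end{enumerate}

In particular, if $\mathsf{RP\ne NP}$, then MDLH with unrestricted hierarchies has
a constant factor approximation exactly when $k\le2$.

The lower bound has two steps. First, a randomized product turns hypergraph
vertex cover into a problem of covering prescribed points by boxes. It follows
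the pattern of Tan's product: duplicate, label at random, and take a union bound.
Boxes of equal volume defined by digits were used by Pach and Tardos \cite{PT} for
lower bounds on $\epsilon$-nets. Our analysis uses the cylinder intersections of
Babai, Nisan and Szegedy \cite{BNS}, in an argument modeled on weak regularity
\cite{FK} and on dense model and counting lemmas \cite{CFZ}.

The second step deals with a feature that separates MDLH from geometric set
cover as studied, for instance, in \cite{CG}: every region is available, and
every cell must be described. We make $N^3$ copies of the instance and cover all
irrelevant cells by $O(N^2)$ regions. This needs three dimensions, and our
algorithm for $k=2$ shows that the restriction is real.

Section~2 contains the hardness results and Sect.~3 the algorithms.
Section~4 lists open questions.

\section{Approximating MDLH is Hard}

We use two known results on the minimum size $\tau(G)$ of a vertex cover of a
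hypergraph $G$. We call a problem \emph{hard with gap $g$} if, given $G$ and
$t>0$, it is $\mathsf{NP}$-hard to distinguish $\tau(G)\le t$ from
$\tau(G)\ge gt$. Vertex weights in the cited reductions are removed as usual by
rounding and duplicating vertices, which preserves uniformity and partiteness.

\begin{lemma}[\cite{DGKR}]\label{lem:vc}
For $p\ge3$ and $\epsilon>0$, vertex cover in $p$-uniform hypergraphs is hard with
gap $p-1-\epsilon$.
\end{lemma}

\begin{lemma}[\cite{GSS}]\label{lem:pvc}
For $p\ge4$ and $\epsilon>0$, vertex cover in $p$-uniform $p$-partite hypergraphs,
with the partition given, is hard with gap $\frac p2-1+\frac1{2p}-\epsilon$.
\end{lemma}

\subsection{A Technical Lemma}

Fix integers $L_1,\dots,L_k\ge0$. A \emph{shape} is an integer vector $s$ with
$0\le s_i\le L_i$, and its \emph{rank} is $\sum_i s_i$. Fix a rank $\rho$, let $\A$
be the set of shapes of that rank, and assume $p=|\A|\ge3$. In particular
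$0<\rho<\sum_iL_i$.

For a base $b$, let $\Omega=\prod_i[b]^{L_i}$, so that a point is a tuple of $k$
strings of digits. The \emph{box} $B_s(\omega)$ of shape $s$ consists of the points
whose $i$th string agrees with $\omega_i$ in its first $s_i$ digits, for every $i$.
Each $s\in\A$ partitions $\Omega$ into $m=b^\rho$ boxes of equal size. For disjoint
$P,Z\subseteq\Omega$, put
\[
\cost(P,Z)=\min\Big\{\,|\F|+\big|Z\cap\textstyle\bigcup\F\big| \;:\;
\F\text{ is a family of boxes of rank $\ge\rho$ covering }P\Big\}.
\]

\begin{definition}{\bf (Labeled Product)}

\noindent{\bf Input:} A constant $\epsilon\in(0,\frac12)$ and a $p$-uniform
hypergraph $G$ with at least one edge, presented in one of two modes.
\begin{itemize}
\item \emph{Plain mode.} The vertex set is $[q]$. Each edge is written, in an
arbitrary order, as a vector $e\in[q]^\A$ with distinct entries.
\item \emph{Partite mode.} The vertex set is $\A\times[q]$, after padding with
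isolated vertices. A vector $e\in[q]^\A$ stands for the edge
$\{(s,e_s):s\in\A\}$.
\end{itemize}
In both modes, $E\subseteq[q]^\A$ denotes the set of edges.

\noindent{\bf Output:} Sets $P,Z\subseteq\Omega$, constructed with the parameters
\[
\gamma=\frac{\epsilon}{p(p+3)q^{p+1}},\quad
\delta=\frac{\epsilon\gamma^p}{(p+1)q^p},\quad
K=\Big\lceil\frac{6p}{\gamma^2}\Big\rceil,\quad
b=\Big\lceil\frac{p\rho K}{\delta}\Big\rceil .
\]
Give each box $B$ of rank $\rho$ an independent uniform label $\phi(B)\in[q]$.
Write $\phi(\omega)=(\phi(B_s(\omega)))_{s\in\A}$, and let
$P=\{\omega:\phi(\omega)\in E\}$. In partite mode let $Z=\emptyset$. In plain mode
let $Z_0$ be the set of points whose $p$ labels are all equal, and put each point
of $Z_0$ into $Z$ independently with probability $Km/|\Omega|$.
\end{definition}

The last probability is at most 1, because $|\Omega|\ge bm$. The sets $P$ and $Z$
are disjoint. Since $k$, the $L_i$ and $\epsilon$ are constants, the construction
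takes time polynomial in $q$.

\begin{lemma}\label{lem:product}
Let $\beta=Kmq^{-p}$ in plain mode and $\beta=m/q$ in partite mode. With
probability at least $2/3$,
\[
(1-2\epsilon)\,\beta\,\tau(G)\le\cost(P,Z)\le(1+2\epsilon)\,\beta\,\tau(G).
\]
\end{lemma}

\begin{proof}
Write $\tau=\tau(G)$, so $1\le\tau\le q$ in both modes. Below, $\Pr$ and
$\mathbb{E}$ refer to a uniform $\omega\in\Omega$, and $B_s$ abbreviates
$B_s(\omega)$.

For $s\in\A$, identify the set of boxes of shape $s$ with $[b]^\rho$, and let $\mu$
be the uniform measure on it. A \emph{cylinder intersection} is a set
$C_1\cap\dots\cap C_\rho\subseteq[b]^\rho$, where membership in $C_j$ does not
depend on the $j$th digit. Call a set \emph{simple} if it is a union of at most
$1/\delta$ cylinder intersections. There are at most $2^{\rho m/b}$ cylinder
intersections, the empty set among them. Hence there are at most
$2^{\rho m/(\delta b)}$ simple sets.

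\smallskip\noindent\emph{Step 1: two properties of the random choices.}
We want, for all $z\in[q]^\A$ and all simple sets $(D_s)_{s\in\A}$,
\begin{equation}\label{eq:labels}
\Big|\Pr\big[\phi(\omega)=z,\ \forall s\ B_s\notin D_s\big]
-q^{-p}\Pr\big[\forall s\ B_s\notin D_s\big]\Big|\le\gamma .
\end{equation}
The second term is the mean of the first over the choice of labels. Changing one
of the $pm$ labels changes the first term by at most $1/m$. By McDiarmid's
bounded differences inequality and a union bound, (\ref{eq:labels}) fails with
probability at most
\[
2q^p\,2^{p\rho m/(\delta b)}e^{-2\gamma^2m/p}
\le2q^pe^{-\gamma^2m/p}\le2q^pe^{-1/\delta}<1/10 .
\]
In plain mode we also want, for every family $\F$ of boxes of rank $\rho$,
\begin{equation}\label{eq:sample}
\Big|\,\big|Z\cap\textstyle\bigcup\F\big|
-Km\Pr\big[\omega\in Z_0\cap\bigcup\F\big]\Big|\le\gamma Km .
\end{equation}
Given the labels, the Chernoff bound shows that this fails with probability at
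most $2^{pm}\cdot2e^{-\gamma^2Km/3}<1/10$. From now on we assume
(\ref{eq:labels}) and, in plain mode, (\ref{eq:sample}).

\smallskip\noindent\emph{Step 2: the upper bound.}
Let $X$ be a minimum vertex cover. We use (\ref{eq:labels}) with all $D_s$ empty.
In plain mode, take all boxes of rank $\rho$ whose label is in $X$. They cover $P$,
and since $p\le\gamma K$, their cost is at most
\[
pm+Km\big(\tau(q^{-p}+\gamma)+\gamma\big)\le\beta(\tau+\epsilon).
\]
In partite mode, take the boxes $B$ of each shape $s$ with $(s,\phi(B))\in X$.
They cover $P$, and their number is at most
$m\tau(1/q+q^{p-1}\gamma)\le\beta(\tau+\epsilon)$.

In both modes it follows that $\cost(P,Z)\le3Km$. So the boxes of rank above
$\rho$ in an optimal family cover at most a $3K/b\le\delta$ fraction of $\Omega$.
Let $\F$ consist of the boxes of rank exactly $\rho$ in that family. Then
\begin{equation}\label{eq:missed}
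\Pr\big[\omega\in P\setminus\textstyle\bigcup\F\big]\le\delta .
\end{equation}

\smallskip\noindent\emph{Step 3: replacing $\F$ by simple sets.}
For $s\in\A$ and $v\in[q]$, let $O=O_{s,v}$ be the set of boxes of shape $s$ that
have label $v$ and are not in $\F$. Start with $D=\emptyset$. As long as some
cylinder intersection $C$ has
$\mu(C\cap O)<\gamma(\mu(C\setminus D)-\delta)$, replace $D$ by $D\cup C$.
Each step increases $\mu(D)$ by more than $\delta$, and it increases
$\mu(D\cap O)$ by at most $\gamma$ times the increase in $\mu(D)$. The final set
$D=D_{s,v}$ is therefore simple, and for every cylinder intersection $C$,
\begin{equation}\label{eq:model}
\mu(D\cap O)\le\gamma,\qquad \mu(C\cap O)\ge\gamma\,\mu(C\setminus D)-\delta .
\end{equation}
Define $X_\omega=\{(s,v):B_s(\omega)\in D_{s,v}\}$.

\smallskip\noindent\emph{Step 4: $X_\omega$ usually meets every edge.}
Fix $e\in E$ and order $\A$. For $0\le j\le p$, let $a_j$ be the probability that
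$B_s\in O_{s,e_s}$ for the first $j$ shapes and $B_s\notin D_{s,e_s}$ for the
others.

Let $s$ be the $j$th shape, and condition on all digits of $\omega$ other than the
$\rho$ digits that specify $B_s$. Every other shape $t\in\A$ has $t_i<s_i$ for some
$i$, so $B_t$ does not depend on one of these $\rho$ digits. The requirements on
all the other shapes thus define a cylinder intersection $C$. The conditional
values of $a_j$ and $a_{j-1}$ are $\mu(C\cap O_{s,e_s})$ and
$\mu(C\setminus D_{s,e_s})$. By (\ref{eq:model}), $a_j\ge\gamma a_{j-1}-\delta$.

Hence $a_p\ge\gamma^pa_0-p\delta$. On the other hand $a_p\le\delta$ by
(\ref{eq:missed}), so $a_0\le\epsilon q^{-p}$. Now $a_0$ is the probability that
$X_\omega$ contains no pair $(s,e_s)$. Summing over $E$, we find that with
probability at least $1-\epsilon$ the set $X_\omega$ contains such a pair for
every edge $e$. In partite mode, $X_\omega$ is then a vertex cover. In plain mode,
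the projection $Y_\omega$ of $X_\omega$ to $[q]$ is then a vertex cover.

\smallskip\noindent\emph{Step 5: the lower bound.}
For $z\in[q]^\A$ and $\A'\subseteq\A$, we claim that
\begin{equation}\label{eq:transfer}
\begin{split}
\Pr\big[\phi(\omega)=z,\ &\exists s\in\A'\ B_s\in\F\big]\\
&\ge q^{-p}\Pr\big[\exists s\in\A'\ (s,z_s)\in X_\omega\big]-(p+2)\gamma .
\end{split}
\end{equation}
Apply (\ref{eq:labels}) once with all sets empty, and once with $D_s=D_{s,z_s}$
for $s\in\A'$ and the other sets empty. Subtracting shows that the event
``$\phi(\omega)=z$ and $B_s\in D_{s,z_s}$ for some $s\in\A'$'' has probability at
least the first term on the right of (\ref{eq:transfer}), minus $2\gamma$. In this
event, that box $B_s$ lies in $\F$ or in $D_{s,z_s}\cap O_{s,z_s}$. The second
alternative has total probability at most $p\gamma$ by (\ref{eq:model}). This
proves the claim.

In plain mode, sum (\ref{eq:transfer}) over the $q$ constant vectors $z$, with
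$\A'=\A$. Together with (\ref{eq:sample}) this gives
\[
\big|Z\cap\textstyle\bigcup\F\big|
\ge Km\big(q^{-p}\,\mathbb{E}|Y_\omega|-q(p+2)\gamma-\gamma\big)
\ge\beta\big((1-\epsilon)\tau-\epsilon\big).
\]
In partite mode, sum (\ref{eq:transfer}) over all $z$ and all singletons $\A'$. This
gives
\[
|\F|\ge m\big(\mathbb{E}|X_\omega|/q-p(p+2)q^p\gamma\big)
\ge\beta\big((1-\epsilon)\tau-\epsilon\big).
\]
Since $\tau\ge1$, the lemma follows. \qed
\end{proof}

\subsection{Three or More Dimensions}

Let $k\ge3$ and $l\ge2$, with $(k,l)\ne(3,2)$. We reserve one level of the first
hierarchy for naming points, and one level of each of the last three for making
copies. Accordingly, set
\begin{equation}\label{eq:L}
L_i=l-1-\mathbf{1}[i=1]-\mathbf{1}[i\ge k-2]\ \ge0 .
\end{equation}

\begin{lemma}\label{lem:embed}
Given disjoint $P,Z\subseteq\Omega$ and a constant $\epsilon>0$, one can construct,
in time polynomial in $|\Omega|$, an integer $N$ and a $k$-dimensional $l$-level
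instance of MDLH with
\[
N^3\cost(P,Z)\le\OPT\le N^3\big(\cost(P,Z)+\epsilon\big).
\]
If $Z=\emptyset$, some hole-free summary satisfies the upper bound.
\end{lemma}

\begin{proof}
We build a small instance and then copy it.

\smallskip\noindent\emph{The trees.}
Let the $i$th tree be the prefix tree of $[b]^{L_i}$. In the first tree, attach a
leaf named $\omega$ below the string $\omega_1$, for every $\omega\in\Omega$. In
each of the last three trees, put an \emph{extra root} above the empty string.
Every tree now has $l$ levels. Call all these nodes \emph{old}. A point $\omega$
gives the cell $c(\omega)=(\omega,\omega_2,\dots,\omega_k)$, which is a
\emph{target} if $\omega\in P$.

A region of old nodes is \emph{legal} if it uses no extra root and, in addition,
either its first node is a point or its $k$ strings have total length at least
$\rho$. Replacing a node by an old descendant preserves legality. Each box of rank
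at least $\rho$ corresponds to a legal region, which covers $c(\omega)$ exactly
when the box contains $\omega$.

\smallskip\noindent\emph{The guards.}
For every illegal region $R=(x_1,\dots,x_k)$ of old nodes that covers a target,
create $|\Omega|$ cells, the \emph{guards} of $R$. If $x_i$ is a leaf, the $i$th
coordinate of a guard is $x_i$. Otherwise it is a \emph{new} leaf, attached to
$x_i$ and used for this guard only. A region consisting of old leaves is legal, so
every guard has a new coordinate. The trees still have $l$ levels.

The region $R$ covers its guards. A region of old nodes that covers a guard of $R$
consists of ancestors of $x_1,\dots,x_k$, and so is illegal. Thus legal regions
cover no guards.

Give the value 0 to the guards and to the cells $c(\omega)$ with $\omega\in Z$, and
the value 1 to all other cells. Call a cell \emph{special} if it is a target or a
0-cell. We claim:
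\begin{quote}
$(*)$ Every nonspecial cell has two coordinates that do not occur together in any
special cell.
\end{quote}
Suppose first that the cell contains a new leaf. That leaf occurs in exactly one
special cell, and the two cells differ in some other coordinate, which proves the
claim. Otherwise the cell is $(\omega,x_2,\dots,x_k)$, with all leaves old. A special
cell with first coordinate $\omega$ is either $c(\omega)$ or a guard of a region
covering the target $c(\omega)$. It therefore exists only if $\omega\in P\cup Z$,
and its $j$th coordinate is $\omega_j$ or new for every $j\ge2$. If
$\omega\notin P\cup Z$, take coordinates 1 and 2. If $\omega\in P\cup Z$, then
$x_j\ne\omega_j$ for some $j$, and we take coordinates 1 and $j$.

\smallskip\noindent\emph{The copies.}
Let $\lambda$ be the largest number of leaves in a tree, and let
$N=\lceil k^2\lambda^2/\epsilon\rceil$. In each of the last three trees, replace the
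whole forest below the extra root by $N$ copies of it. The resulting matrix
consists of $N^3$ disjoint \emph{slices}, each a copy of the small matrix. A region
acts on every slice that it meets as its projection acts on the small matrix. If
the projection is legal, the region meets only one slice.

For the upper bound, consider two leaves from different trees of the small
instance that occur together in no special cell. For each of the at most $N^2$
copies of this pair, take the region with these two leaves and with roots in all
other dimensions. These regions cover no 0-cell, and by $(*)$ they cover all
nonspecial cells. There are at most $k^2\lambda^2N^2\le\epsilon N^3$ of them. In
each slice, add the regions corresponding to an optimal family of boxes. The only
holes come from points of $Z$, and the length added per slice is $\cost(P,Z)$.

For the lower bound, fix a summary and a slice. If a target of the slice is
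covered by a region with illegal projection, then the slice has at least
$|\Omega|$ holes. This is at least $\cost(P,Z)$, since single points are boxes of
rank above $\rho$. Otherwise all regions covering its targets have legal
projections. Replace each by the corresponding box, using $\{\omega\}$ if its first
node is the point $\omega$. These boxes cover $P$, and each point of $Z$ that they
cover is a hole of the slice. In either case, the regions confined to the slice and
the holes in it number at least $\cost(P,Z)$. Summing over the slices finishes the
proof. \qed
\end{proof}

\begin{theorem}\label{thm:hard}
Fix $k\ge3$, $l\ge2$ and $\epsilon>0$, and suppose that
$W'=\max\{W-4l^{k-2},W/16\}\ge4$. Unless $\mathsf{RP=NP}$, no polynomial time
algorithm approximates $k$-dimensional $l$-level MDLH within $W'-1-\epsilon$, or
its hole-free version within $W'/2-1$.
\end{theorem}

\begin{proof}
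The hypothesis excludes $(k,l)=(3,2)$. Define $L_i$ by (\ref{eq:L}), and choose
$\rho$ to maximize $p=|\A|$. We first show that $p\ge W'$.

Take $W$ vectors in $\{0,\dots,l-1\}^k$ with a common sum. Those outside the grid
$\prod_i\{0,\dots,L_i\}$ lie on four hyperplanes of the form $s_i=\text{constant}$,
and each hyperplane contains at most $l^{k-2}$ of them. So $p\ge W-4l^{k-2}$.
Moreover, the large grid is covered by at most $2^4$ translates of the small one if
$k\ge4$, and by at most $3\cdot2\cdot2$ translates if $k=3$. Each translate contains
at most $p$ of the $W$ vectors, so $p\ge W/16$.

Now compose Lemmas~\ref{lem:product} and~\ref{lem:embed}. With probability at least
$2/3$, the ratio $\OPT/(N^3\beta\tau(G))$ differs from 1 by at most a constant
that we can make as small as we wish. Here we use that $\cost(P,Z)$ is then a
positive integer. In partite mode the same holds for the hole-free optimum.

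An algorithm as in the statement would therefore decide the gap problem of
Lemma~\ref{lem:vc} (in plain mode) or of Lemma~\ref{lem:pvc} (in partite mode) with
bounded error. Then $\mathsf{NP\subseteq BPP}$, which implies $\mathsf{RP=NP}$. \qed
\end{proof}

\subsection{Two Dimensions}

For $k=2$ we contract nodes with one child, and identify nodes with sets of rows or
columns, and regions with sets of cells. For a set $U$ of cells, a \emph{maximal
region of $U$} is a region that is inclusion-maximal among those contained in $U$.
The next lemma implies that all of them are needed to describe $U$ exactly. This
uniqueness of hole-free covers goes back to Lakshmanan et al.~\cite{Lak}. We need
a form with small certificates.

\begin{lemma}\label{lem:private}
Let $k=2$. For every maximal region $Q$ of $U$, there are a cell $c_Q\in Q$ and a
set $Z_Q$ of at most two cells outside $U$ such that every member of
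\[
\mathcal{R}_Q=\{\text{regions }R: c_Q\in R,\ R\cap Z_Q=\emptyset\}
\]
is contained in $Q$. The cells $c_Q$ are distinct, and the families
$\mathcal{R}_Q$ are disjoint.
\end{lemma}

\begin{proof}
Let $Q=I\times J$. If $J$ has a parent $J'$, then $I\times J'$ contains a cell
$(i,j')\notin U$, which we put in $Z_Q$. If $J$ is the root, choose any $i\in I$.
Symmetrically, if $I$ has a parent $I'$, put in $Z_Q$ a cell
$(i',j)\in(I'\times J)\setminus U$, and otherwise choose any $j\in J$. Let
$c_Q=(i,j)$.

If a region contains $c_Q$ and its column set is not contained in $J$, then its
column set contains $J'$, so the region contains $(i,j')$. The same argument applies
to rows. This proves the first assertion. It follows that $Q$ is the only maximal
region of $U$ containing $c_Q$, so these cells are distinct. Finally,
$R\in\mathcal{R}_Q\cap\mathcal{R}_{Q'}$ implies $c_Q\in R\subseteq Q'$, and hence
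$Q=Q'$. \qed
\end{proof}

Let $U_H$ be the union of the 1-cells and a set $H$ of 0-cells. A summary with
hole set $H$ contains a member of $\mathcal{R}_Q$ for every maximal region $Q$ of
$U_H$. Conversely, these maximal regions cover exactly $U_H$. Hence
\begin{equation}\label{eq:count}
\OPT=\min_H\big(|H|+\text{number of maximal regions of }U_H\big).
\end{equation}

\begin{theorem}\label{thm:apx}
There is an $\epsilon>0$ such that it is $\mathsf{NP}$-hard to approximate
2-dimensional MDLH within $1+\epsilon$, even when the number of levels is
logarithmic in the size of the matrix.
\end{theorem}

\begin{proof}
For some $\eta>0$, it is $\mathsf{NP}$-hard to approximate $\tau(G)$ within $1+\eta$
in cubic graphs \cite{AK}. Let $G=(V,E)$ be cubic with $n$ vertices, so that
$|E|=3n/2$ and $\tau(G)\ge n/2$. Orient the edges arbitrarily, and let $F$ consist
of the resulting arcs and all loops $(v,v)$. Choose $N=2^h$ with $n\le N<2n$, and let
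$\Gamma=(3nN)^2+1$.

\smallskip\noindent\emph{The instance.}
Both hierarchies are the following tree. Below the root there is, for each
$v\in V$, a complete binary tree with nodes $(v,\alpha)$, where
$\alpha\in\{0,1\}^{\le h}$; its top node is $(v,\emptyset)$. These nodes and the
root are \emph{coarse}, and all others are \emph{fine}. Each node $(v,a)$ with
$|a|=h$ has two children, named $0$ and $r$. The node $r$ has two children, named
$1$ and $*$. The nodes $0$ and $1$ are leaves, and $*$ has $\Gamma$ leaf children.

For $(u,v)\in F$ and $a\in\{0,1\}^h$, the region $(u,a)\times(v,a)$ is a
\emph{gadget}. All cells outside the gadgets have value 1. With rows and columns
grouped in the order $0,1,*$, the gadgets are
\[
\text{for an arc: }
\begin{pmatrix}1&0_x&1\\0_y&0&0\\1&0&0\end{pmatrix},
\qquad\text{for a loop: }
\begin{pmatrix}0_t&1&1\\1&0&0\\1&0&0\end{pmatrix}.
\]
A subscript names the indicator of the event that this 0-cell is a hole.

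Using one region for each group of rows and group of columns shows that
$\OPT<\Gamma$. In an optimal summary, one of the $\Gamma$ identical rows below a
node $*$ therefore contains no hole and is not the row node of any region. The
regions meeting that row cover exactly the 1-cells in all $\Gamma$ rows. Any other
region meeting these rows would be redundant, so these rows contain no holes. The
same holds for columns. The central cell of a gadget, if made a hole, then lies in
no larger region of $U_H$ and only adds length. So in (\ref{eq:count}) we may
restrict $H$ to the cells with subscripts.

\smallskip\noindent\emph{Counting maximal regions.}
There are three types.

(i) Both nodes are coarse. Such a region lies in $U_H$ exactly when it contains no
gadget. Because of the loops, neither node can be the root. There is one maximal
region for each pair $(u,v)\notin F$. For $(u,v)\in F$, the maximal regions are
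$(u,\alpha)\times(v,\alpha')$ with $\alpha,\alpha'$ siblings. The total is
$\Phi=n^2-|F|+2(N-1)|F|$, whatever $H$ is.

(ii) One node is fine, say the row node, lying below $(u,a)$. A maximal region of
this type meets a gadget, since otherwise its row node could be raised to $(u,a)$.
Its row node must then be $0$. Each gadget $(u,a)\times(v,a)$ whose row $0$ lies in
$U_H$ gives one such region, with column node $(v,\emptyset)$. The exception is
that if the entire matrix row lies in $U_H$, these $1+\mathrm{outdeg}(u)$ regions
merge into one. Columns behave in the same way, with indegrees.

(iii) Both nodes are fine. A maximal region of this type lies inside a gadget. An
arc gadget has $(1-x)+(1-y)+(1-x)(1-y)$ of them; the candidates are $0\times*$,
$*\times0$ and $0\times0$. A loop gadget has $2(1-t)$; the candidates are
$0\times r$ and $r\times0$.

Count the holes and the regions of types (ii) and (iii) before merging. An arc
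gadget contributes
\[
2(x+y)+(1-x)+(1-y)+(1-x)(1-y)=3+xy,
\]
and a loop gadget contributes $3t+2(1-t)=2+t$. Fix $a$. Let $X$ be the set of
vertices $u$ for which the entire row $0$ below $(u,a)$ lies in $U_H$, and define
$Y$ in the same way for columns. After merging, the contribution of $a$ is
\[
3|E|+2n+\sum_{\text{arcs }(u,v)}
\big(x_{uv}y_{uv}-\mathbf{1}[u\in X]-\mathbf{1}[v\in Y]\big)+\sum_{v}t_v .
\]
We have $x_{uv}y_{uv}\ge\mathbf{1}[u\in X,\,v\in Y]$ and
$t_v\ge\mathbf{1}[v\in X\cup Y]$. So the contribution is at least
\[
2|E|+2n+|X\cup Y|+\big|\{\text{arcs }(u,v):u\notin X,\ v\notin Y\}\big|
\ \ge\ 5n+\tau(G).
\]
Equality holds if the holes are precisely the 0-cells in the rows and columns $0$
of the vertices of a minimum cover. Therefore
\[
\OPT=\Phi+5nN+N\tau(G).
\]
The known quantity $\Phi+5nN$ is at most $11nN\le22N\tau(G)$. A
$(1+\eta/23)$-approximation of $\OPT$ thus gives a $(1+\eta)$-approximation of
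$\tau(G)$. \qed
\end{proof}

\section{Two Algorithms}

Both algorithms round a linear program. It has a variable $x_R\ge0$ for each region
and a variable $y_z\ge0$ for each 0-cell, and it minimizes
$\sum_Rx_R+\sum_zy_z$. The two programs differ in their constraints.

\subsection{Matching the Lower Bound}

The second part of the next theorem uses Lov\'asz's rounding for vertex cover in
partite hypergraphs \cite{Lov}.

\begin{theorem}\label{thm:chain}
For fixed $k$, MDLH with $l$ levels has a deterministic polynomial time
$W$-approximation. If $W\ge2$, the hole-free problem has a deterministic polynomial
time $W/2$-approximation.
\end{theorem}

\begin{proof}
Under the coordinatewise order, $\{0,\dots,l-1\}^k$ has an explicit partition into
$W$ chains \cite{BTK}. Put a region in \emph{class} $j$ if the vector of the depths
of its nodes lies in the $j$th chain. Say that $R'$ is \emph{above} $R$ if $R'\ne R$
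and each node of $R'$ is an ancestor of the corresponding node of $R$. The regions
of class $j$ covering a cell $c$ are totally ordered by this relation. Let $X_j(c)$
be the sum of their variables. The constraints are
\[
\sum_{j=1}^WX_j(c)\ge1\ \text{ for every 1-cell }c,\qquad
X_j(z)\le y_z\ \text{ for every 0-cell $z$ and every $j$}.
\]
In an optimal summary no region is above another, so it satisfies the constraints.
The value of the program is therefore at most $\OPT$.

Take an optimal solution. Let $\sigma(R)$ be the sum of $x_{R'}$ over the regions
$R'$ above $R$ in its class. Given thresholds $\theta_1,\dots,\theta_W>0$, select a
region $R$ of class $j$ if
\[
\sigma(R)<\theta_j\le\sigma(R)+x_R .
\]
For the regions of class $j$ covering $c$, these intervals partition $(0,X_j(c)]$.
Thus $c$ is covered exactly when $X_j(c)\ge\theta_j$ for some $j$. In particular,
all 1-cells are covered whenever $\sum_j\theta_j\le1$.

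For MDLH, let all thresholds equal one uniform $\theta\in(0,1/W]$. A region $R$ is
selected with probability at most $Wx_R$. A 0-cell $z$ is covered only if
$\theta\le y_z$, which has probability at most $Wy_z$. The expected length is at
most $W\cdot\OPT$.

For the hole-free problem, impose $y=0$, so that no 0-cell is ever covered. Choose
thresholds that sum to 1 and are each uniform on $(0,2/W)$. Then $R$ is selected
with probability at most $Wx_R/2$, as required. To obtain such thresholds, take a
uniform $u\in(0,1)$ and split the classes into pairs and at most one triple. Give
each pair the values $u$ and $1-u$. Give the triple the values $u$,
$u'=(u+\frac12)\bmod1$ and $\frac32-u-u'$. Each value is uniform on $(0,1)$, and we
multiply all of them by $2/W$.

In both cases the output depends on a single real parameter, and it changes at
polynomially many computable values. Trying one value in each of the open intervals
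between them makes the algorithm deterministic. \qed
\end{proof}

Call the infimum of the ratios achievable in polynomial time the
\emph{approximation threshold}.

\begin{corollary}
Assume $\mathsf{RP\ne NP}$. For fixed $k\ge3$ and $l\to\infty$, the approximation
threshold is $(1-O(1/l))W$ for MDLH and $(\frac12-O(1/l))W$ for the hole-free
problem. For all fixed $k\ge3$ and $l\ge2$, both thresholds lie between $W/64$
and $W$.
\end{corollary}

\begin{proof}
The first assertion follows from Theorems~\ref{thm:hard} and~\ref{thm:chain}, since
$W\ge l^{k-1}/k$. For the second, if $W'\ge4$, then
$W'-1\ge W'/2-1\ge W'/4\ge W/64$. If $W'<4$, then $W/64<1$. \qed
\end{proof}

\subsection{A Constant Ratio in Two Dimensions}

The certificates of Lemma~\ref{lem:private} involve only three cells, so a linear
program of polynomial size can account for all of them.

\begin{theorem}\label{thm:plane}
Two-dimensional MDLH with arbitrary hierarchies has a deterministic polynomial time
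approximation algorithm with ratio $4/(1-e^{-4})<4.08$.
\end{theorem}

\begin{proof}
For every 1-cell $c$ and every set $Z$ of at most two 0-cells, impose
\begin{equation}\label{eq:lp}
\sum_{z\in Z}y_z+\sum_{R\,:\,c\in R,\ R\cap Z=\emptyset}x_R\ \ge1 .
\end{equation}
Every summary satisfies (\ref{eq:lp}), because a region covering $c$ either avoids
$Z$ or makes a hole in $Z$. Take an optimal solution, and put $\bar x=\sum_Rx_R$ and
$\bar y=\sum_zy_z$. Then $\bar x+\bar y\le\OPT$.

For $\theta\in(0,\frac12)$, let $H=\{z:y_z\ge\theta\}$, and let $S$ consist of all
maximal regions of $U_H$. This is a summary with hole set $H$. Apply
Lemma~\ref{lem:private} to $U_H$. At most $|H|$ regions $Q\in S$ have $c_Q\in H$.
For any other $Q$, the cell $c_Q$ is a 1-cell, and $Z_Q$ consists of 0-cells with
$y_z<\theta$. By (\ref{eq:lp}),
\[
\sum_{R\in\mathcal{R}_Q}x_R\ge1-2\theta .
\]
Since the families $\mathcal{R}_Q$ are disjoint,
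\[
|S|+|H|\le2|H|+\frac{\bar x}{1-2\theta}.
\]
Now let $\theta$ be uniform on $(0,a]$, where $a=(1-e^{-4})/2$. The expected length
is at most
\[
\frac{2\bar y}{a}+\frac{\bar x}{2a}\ln\frac1{1-2a}
=\frac2a(\bar x+\bar y)\le\frac{4}{1-e^{-4}}\,\OPT .
\]
Only polynomially many sets $H$ arise, so we can try them all. \qed
\end{proof}

\section{Concluding Remarks}

Assuming $\mathsf{RP\ne NP}$, the approximation threshold of MDLH in each fixed
dimension $k\ge3$ is asymptotic to the width of a product of chains, and allowing
holes asymptotically doubles the threshold. In two dimensions a constant ratio is
achievable for every depth. Three questions remain open.

1. What is the best ratio for $k=2$? Theorem~\ref{thm:apx} uses logarithmically many
levels, so it also leaves open whether there is an approximation scheme for each
fixed $l$.

2. Does Theorem~\ref{thm:hard} hold under $\mathsf{P\ne NP}$? Randomness is used only
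to obtain (\ref{eq:labels}) and (\ref{eq:sample}).

3. For $k\ge3$ and hierarchies of unrestricted depth, what is the best ratio as a
function of the size of the matrix?

\end{document}
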